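# Solving Comonotonic Risk-Averse MDPs in Strongly Polynomial Time at a Fixed Discount

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy iteration solves a Markov decision process (MDP) in strongly polynomial time when the discount factor is fixed. Recent work extends this guarantee to several specific families of robust MDPs. We show that it extends to every polymatroid ambiguity set, and that it does not extend to every polytope. First, for arbitrary coherent comonotonic risk measures, policy iteration evaluates a policy exactly in $O(n)$ iterations, where $n$ is the number of states. This bound is tight, and it covers CVaR, spectral risk measures, and $\ell_1$ and $\ell_\infty$ balls. Second, we give an algorithm that finds an exactly optimal policy for any comonotonic risk measures, including the non-concave Value-at-Risk. With $m$ state-action pairs, it uses $O(n\log(2m/n))$ Bellman updates and linear solves in expectation. It also computes bisimulation metrics in strongly polynomial time. Finally, for every fixed discount factor, we construct an ambiguity set with $O(n)$ linear constraints on which policy iteration takes $2^{\Omega(\sqrt n)}$ iterations.

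## 1 Introduction

Robust MDPs [14, 17] and risk-averse MDPs [22] replace the expectation in the Bellman equation with a worst case or a risk measure. For ordinary MDPs with a fixed discount factor, Ye [27] proved that policy iteration is strongly polynomial: its operation count is bounded by a polynomial in the numbers of states and actions alone. His proof and its refinements [13, 23] eliminate actions one at a time. They do not apply directly to an adversary who chooses among exponentially many vertices of an ambiguity set. Extensions were found only recently, first for $\ell_\infty$ balls [3], then for $\ell_1$ balls [4], and then for interval, weighted $\ell_1$, and Wasserstein sets [28].

To our knowledge, this work leaves two questions open. Does Ye's theorem hold for general comonotonic risk measures, whose ambiguity sets need not have a short linear description? And does a short linear description always keep the number of iterations polynomial?

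We answer the first question positively and the second negatively. For every coherent comonotonic risk measure, policy iteration evaluates a policy in at most $(n-1)\lceil H\ln 4H\rceil+1$ iterations, where $H=1/(1-\gamma)$ and $\gamma$ is the discount factor. We then introduce *ScaleJump*, which computes optimal policies and does not require coherence. Both results use the fact that a comonotonic risk measure is linear once the order of the state values is known. The error caused by a wrong order is bounded by a difference of two optimal values, and these differences occupy only $O(n)$ scales. For general polytopes, we prove an unconditional $2^{\Omega(\sqrt n)}$ lower bound on the number of iterations.

The upper bounds improve on earlier ones even for the standard ambiguity sets. At a fixed discount, policy evaluation was shown to take $O(n^4\log^2 n)$ iterations for $\ell_\infty$ balls [3], and then $O(n^3\log^2 n)$ iterations for $\ell_1$ and $\ell_\infty$ balls [4]. Our $O(n)$ bound is optimal. Zhong and Ye [28] improve on [4] and bound the total cost of robust policy iteration by
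$$O\big((m-n+1)\,[(1+\mathsf G)(n^3+\mathsf C_{\rm in})+\mathsf C_{\rm out}]\big).$$
Here $\mathsf G$ controls the number of evaluation iterations, and $\mathsf C_{\rm in}$ and $\mathsf C_{\rm out}$ are the costs of a Bellman update for one policy and for all actions. For $\ell_1$, $\ell_\infty$, and interval sets, an update costs $O(mn)$, and ScaleJump needs $O(m(n^3+mn))$ operations in the worst case. When $m\ge 2n$, this removes the factor $1+\mathsf G$. In expectation, the leading factor $m$ falls further to $n\log(2m/n)$. The model in [28] also requires an explicit extended formulation, which for some polymatroids must have exponential size [21].

Several of our tools have precedents. Counting the scales of small integer combinations goes back to a lemma of Goemans in Radzik's analysis of Newton's method [19]. The papers [3, 4] apply such a count to transition probabilities, whereas we apply it to the optimal values. Crossing an empty range of scales with one linear solve is in the spirit of layered-step interior point methods [26]. Action elimination is due to MacQueen [16], and Graur, Sidford, and Tu [12] combine it with uniformly random policies to solve ordinary MDPs exactly. ScaleJump uses their idea for the agent's actions. Our lower bound uses reflection-based descriptions of polygons [5, 15]. Like the lower bounds for value iteration [10] and log-barrier methods [2], it relies on coefficients of very different magnitudes.

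Section 2 defines the model. Section 3 analyzes policy evaluation, and Section 4 presents ScaleJump and its applications. Section 5 proves the lower bound.

## 2 Preliminaries

*Notation*: We write $a{:}b$ for the integers from $a$ to $b$, $\Delta_n$ for the probability simplex, $\mathbf 1$ for the all-ones vector, and $\|\cdot\|$ for the maximum norm. For a vector $p$ and a set $\mathcal U$, let $p(\mathcal U)=\sum_{i\in\mathcal U}p_i$. A permutation $\sigma$ *sorts* $x$ if $x_{\sigma(1)}\le\dots\le x_{\sigma(n)}$.

A *risk measure* is a monotone function $\rho\colon\mathbb R^n\to\mathbb R$ with $\rho(x+c\mathbf 1)=\rho(x)+c$ for all $c\in\mathbb R$. These properties imply $|\rho(x)-\rho(y)|\le\|x-y\|$. We access $\rho$ through an *oracle* that takes $y$ and returns some $p\in\Delta_n$ with $p^\top y=\rho(y)$. We consider two kinds of risk measures.

A *robust* risk measure is $\rho(x)=\min_{p\in\mathcal P}p^\top x$ for a nonempty polytope $\mathcal P\subseteq\Delta_n$, called the ambiguity set. Its oracle may return any minimizer.

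A *comonotonic* risk measure is given by a capacity, that is, a monotone set function $f$ on $1{:}n$ with $f(\emptyset)=0$ and $f(1{:}n)=1$. It is the Choquet integral
$$\rho_f(x)=(p^\sigma)^\top x,\qquad p^\sigma_{\sigma(k)}=f(\sigma(1{:}k))-f(\sigma(1{:}(k-1))),\tag{1}$$
where $\sigma$ is any permutation that sorts $x$. The value does not depend on which one is used, and the oracle may return any such $p^\sigma$. These are exactly the risk measures that are additive on similarly ordered vectors [24].

The measure $\rho_f$ is coherent exactly when $f$ is submodular. In that case, Edmonds' theorem [9] says that $p^\sigma$ minimizes $p^\top x$ over the polymatroid base polytope
$$\mathcal P_f=\{p\in\Delta_n \mid p(\mathcal U)\le f(\mathcal U)\ \text{ for all }\mathcal U\subseteq 1{:}n\},$$
so $\rho_f$ is also robust. Table 1 lists examples. The capacity for the $\ell_1$ ball is given by Agrawal et al. [1, Section 4.2] for the case when $\mathcal S$ is the support of $\bar p$.

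**Table 1.** Capacities of common models. Here $\bar p$ is the nominal distribution.

| Model | $f(\mathcal U)$ | Submodular |
|---|---|---|
| $\mathrm{CVaR}_\alpha$ | $\min\{\bar p(\mathcal U)/\alpha,\,1\}$ | yes |
| Distortion $\psi$ (spectral if concave) | $\psi(\bar p(\mathcal U))$ | if $\psi$ is concave |
| $\ell_1$ ball of radius $2c$, supported on $\mathcal S\supseteq\operatorname{supp}\bar p$ | $\min\{\bar p(\mathcal U)+c\cdot 1[\mathcal U\cap\mathcal S\ne\emptyset],\,1\}$ | yes |
| Intervals $l\le p\le h$, including $\ell_\infty$ balls | $\min\{h(\mathcal U),\,1-l(\mathcal U^c)\}$ | yes |
| $\mathrm{VaR}_\alpha$ | $1[\bar p(\mathcal U)>\alpha]$ | not in general |

A *risk-averse MDP* has states $1{:}n$, nonempty action sets $\mathcal A_s$ of total size $m$, rewards $r_{sa}$, risk measures $\rho_{sa}$, and a discount factor $\gamma\in(0,1)$. The risk measures may differ across state-action pairs. The Bellman operator is
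$$(Tv)_s=\max_{a\in\mathcal A_s}Q_{sa}(v),\qquad Q_{sa}(v)=r_{sa}+\gamma\rho_{sa}(v).$$
It is a monotone $\gamma$-contraction, and we denote its fixed point by $v^\star$. Let $\operatorname{gap}(s,a)=v^\star_s-Q_{sa}(v^\star)\ge0$, and call an action optimal when its gap is zero. For a deterministic policy $\pi$, let $\operatorname{gap}(\pi)=\max_s\operatorname{gap}(s,\pi(s))$, and let $r_\pi$ be its reward vector.

We write $\operatorname{err}(v)=\|v-v^\star\|$ and $\operatorname{res}(v)=\|Tv-v\|$. With $H=1/(1-\gamma)$, the contraction property gives
$$\operatorname{err}(v)\le H\operatorname{res}(v),\qquad \operatorname{res}(v)\le2\operatorname{err}(v).\tag{2}$$

An algorithm is *strongly polynomial* if it performs $\operatorname{poly}(n,m)$ arithmetic operations and comparisons, on numbers whose bit length is polynomial in that of the input. As usual for set functions, evaluating a capacity counts as one operation, and the largest bit length of a capacity value counts toward the input length.

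## 3 Evaluating Policies in Linearly Many Iterations

Evaluating a policy means solving an MDP with one action per state, so Algorithm 1 omits the action index. It is the standard policy iteration for the adversary [3, 4].

> **Algorithm 1: Policy iteration for robust evaluation**
>
> **Input:** rewards $r$, ambiguity sets $\mathcal P_s$, and a matrix $P^0$ whose row $s$ lies in $\mathcal P_s$.
>
> For $t=0,1,\dots$:
> 1. Set $v^t\gets(I-\gamma P^t)^{-1}r$. If $Tv^t=v^t$, return $v^t$.
> 2. For each $s$, let row $s$ of $P^{t+1}$ be any minimizer of $p^\top v^t$ over $\mathcal P_s$.

If an oracle returns $p$ at $y$, then $|p^\top x-\rho(x)|\le2\|x-y\|$ for every $x$. Our analysis needs this bound to remain true after its right-hand side is rounded down to a sparse set.

**Definition 1.** For an integer $B\ge2$, the *scales* of $x\in\mathbb R^n$ are
$$\Lambda_B(x)=\{0\}\cup\left\{\frac{|d^\top x|}{\|d\|_1}\ \middle|\ d\in\mathbb Z^n,\ \mathbf 1^\top d=0,\ 0<\|d\|_1\le B\right\}.$$
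For $\varepsilon\ge0$, let $\lfloor\varepsilon\rfloor_x$ be the largest element of $\Lambda_B(x)$ that is at most $\varepsilon$. A risk measure is *$B$-rounding* if, for all $x,y$ and every $p$ that its oracle may return at $y$,
$$|p^\top x-\rho(x)|\le 2\,\big\lfloor\|x-y\|\big\rfloor_x.\tag{3}$$

For $B=2$, the scales are the numbers $|x_i-x_j|/2$. Throughout the paper we use the constants
$$(R,K)=(2,\ n-1)\ \text{ if }B=2,\qquad (R,K)=(6B^2,\ 2n-1)\ \text{ if }B>2.\tag{4}$$

**Theorem 1.** *If all risk measures are robust and $B$-rounding, then Algorithm 1 reaches $v^t=v^\star$ for some $t\le K\lceil H\ln(2HR)\rceil+1$. In particular, if $\mathcal P_s=\mathcal P_{f_s}$ for arbitrary submodular capacities $f_s$, then it does so for some*
$$t\le(n-1)\lceil H\ln 4H\rceil+1.$$

The proof uses three lemmas. The first establishes (3) for every capacity.

**Lemma 1.** *Every comonotonic risk measure $\rho_f$ is $2$-rounding. If $f$ is submodular, this remains true when the oracle may return any minimizer over $\mathcal P_f$.*

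*Proof.* Let $\sigma$ sort $y$, let $p=p^\sigma$, and define
$$\delta=\tfrac12\max_{i\le j}\,(x_{\sigma(i)}-x_{\sigma(j)})\in\Lambda_2(x).$$
For $i\le j$ we have $y_{\sigma(i)}\le y_{\sigma(j)}$, so $x_{\sigma(i)}-x_{\sigma(j)}\le2\|x-y\|$. Hence $\delta\le\lfloor\|x-y\|\rfloor_x$.

Define $z$ by $z_{\sigma(j)}=\max_{i\le j}x_{\sigma(i)}-\delta$. The maximum lies between $x_{\sigma(j)}$ and $x_{\sigma(j)}+2\delta$, so $\|z-x\|\le\delta$. Since $\sigma$ sorts $z$, equation (1) gives $\rho_f(z)=p^\top z$. Therefore
$$|p^\top x-\rho_f(x)|\le|p^\top(x-z)|+|\rho_f(z)-\rho_f(x)|\le2\delta,$$
which proves (3).

Now let $f$ be submodular, and let $p$ be a vertex of $\mathcal P_f$ that is optimal for $y$. Choose an objective $w$ whose unique minimizer over $\mathcal P_f$ is $p$. Then $p$ is the unique minimizer for $y+\epsilon w$ for every $\epsilon>0$. By Edmonds' theorem, $p=p^\sigma$ for a permutation $\sigma$ that sorts $y+\epsilon w$. For small $\epsilon$, this permutation also sorts $y$, so $p$ satisfies (3). Every minimizer is a convex combination of optimal vertices, and (3) is preserved under convex combinations. ∎

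The second lemma shows that a vector has few well-separated scales.

**Lemma 2.** *If $\lambda_1,\dots,\lambda_k\in\Lambda_B(x)$ are positive and $\lambda_{j+1}\le\lambda_j/R$ for all $j<k$, then $k\le K$.*

*Proof.* Suppose that $B=2$. For each $j$, choose a pair of coordinates of $x$ that differ by $2\lambda_j$, and view it as an edge of length $2\lambda_j$ on the vertex set $1{:}n$. These $k$ edges are distinct. If they contained a cycle, its longest edge would be at most the sum of its other edges, by the triangle inequality. This is impossible, because every finite sum $\frac12+\frac14+\cdots$ is less than $1$. The edges therefore form a forest, and $k\le n-1$. Appendix A treats $B>2$. ∎

The third lemma bounds the error after one linear solve. We state it for MDPs with several actions so that Section 4 can reuse it. From now on, $\lfloor\cdot\rfloor_\star$ abbreviates $\lfloor\cdot\rfloor_{v^\star}$.

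**Lemma 3.** *Suppose that all risk measures are $B$-rounding. Fix a policy $\pi$ and a vector $v$. Let row $s$ of $P$ be an oracle output for $\rho_{s\pi(s)}$ at $v$, and let $u=(I-\gamma P)^{-1}r_\pi$. Then*
$$\operatorname{err}(u)\le H\big(\operatorname{gap}(\pi)+2\gamma\lfloor\operatorname{err}(v)\rfloor_\star\big).$$

*Proof.* We have $(I-\gamma P)(u-v^\star)=r_\pi+\gamma Pv^\star-v^\star$. Entry $s$ of the right-hand side equals
$$-\operatorname{gap}(s,\pi(s))+\gamma\big((Pv^\star)_s-\rho_{s\pi(s)}(v^\star)\big).$$
Bound the second term by (3) with $x=v^\star$ and $y=v$. The claim follows because $P$ is stochastic, so $(I-\gamma P)^{-1}$ has operator norm at most $H$. ∎

*Proof of Theorem 1.* Write $\varepsilon_t=\operatorname{err}(v^t)$. We first recall the usual contraction argument. The choice of $P^{t+1}$ gives
$$r+\gamma P^{t+1}v^t=Tv^t\le r+\gamma P^tv^t=v^t.$$
Iterating the monotone map $v\mapsto r+\gamma P^{t+1}v$ from $v^t$ yields $v^{t+1}\le Tv^t$. Since $Tv^{t+1}\le v^{t+1}$, iterating $T$ from $v^{t+1}$ yields $v^\star\le v^{t+1}$. Hence $\varepsilon_{t+1}\le\gamma\varepsilon_t$.

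With one action per state, all gaps are zero. Lemma 3 therefore gives a second bound,
$$\varepsilon_{t+1}\le2\gamma H\lfloor\varepsilon_t\rfloor_\star.\tag{5}$$
Let $L=\lceil H\ln(2HR)\rceil$, so that $\gamma^L\le e^{-L/H}\le1/(2HR)$. Applying (5) once and the contraction $L-1$ times gives
$$\varepsilon_{t+L}\le2H\gamma^L\lfloor\varepsilon_t\rfloor_\star\le\lfloor\varepsilon_t\rfloor_\star/R.$$

The scales $\lambda_j=\lfloor\varepsilon_{jL}\rfloor_\star$ thus satisfy $\lambda_{j+1}\le\lambda_j/R$. By Lemma 2, the $K+1$ numbers $\lambda_0,\dots,\lambda_K$ cannot all be positive, so $\lambda_K=0$. Then (5) gives $\varepsilon_{KL+1}=0$. The second claim follows from Lemma 1. ∎

The dependence on $n$ cannot be improved.

**Proposition 1.** *For every $\gamma\in(0,1)$ and $n\ge3$, there is an instance on which Algorithm 1 has $v^t\ne v^\star$ for all $t<n-2$. Its ambiguity sets are simultaneously CVaR sets, $\ell_1$ balls, and interval sets in the sense of Table 1.*

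*Proof.* Label the states $0,\dots,n-2$ and $\bot$. States $0$ and $\bot$ are absorbing, with values $-1$ and $-\gamma^n$. Each state $i\in1{:}(n-2)$ has reward $0$ and allows every distribution on $\{i-1,\bot\}$. Let $P^0$ send all these states to $\bot$.

Suppose that $P^t$ sends $i$ to $i-1$ for $i\le t$, and to $\bot$ for $i>t$. Then $v^t_i=-\gamma^i<v^t_\bot$ for $0\le i\le t$, and $v^t_i=-\gamma^{n+1}>v^t_\bot$ for $i>t$. So $P^{t+1}$ has the same form with $t+1$ in place of $t$. The value of state $n-2$ first changes at $t=n-2$. ∎

*Remark 1.* The analysis in [4] counts the scales of cumulative transition probabilities, separately for each state and each position in the order. This requires the probabilities to be small integer combinations of a few parameters, which fails for a general capacity. The set $\Lambda_2(v^\star)$ is shared by all states, and Lemma 2 bounds it without reference to the capacities.

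## 4 Computing Optimal Policies in Strongly Polynomial Time

The outer loop of robust policy iteration takes $O(mH\log 2H)$ steps [4, 28]. Theorem 1 therefore already makes that method strongly polynomial, at a fixed discount, for all coherent comonotonic risk measures. Section 4.1 gives a faster algorithm that needs neither nested policy iterations nor concavity. Section 4.2 applies it to specific models.

### 4.1 ScaleJump

Algorithm 2 maintains a value estimate and a set of active actions in each state. In each round it draws a random active policy, as in [12]. It freezes that policy's oracle outputs at the current estimate and solves one linear system. The solution need not be the policy's risk-averse value, so it is kept only if it lowers the residual. A short run of value iteration and an elimination test finish the round.

> **Algorithm 2: ScaleJump**
>
> **Input:** an MDP whose risk measures are $B$-rounding.
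>
> Set $L\gets\lceil H\ln(24H^3R)\rceil$, $v\gets0$, and $\mathcal B_s\gets\mathcal A_s$ for all $s$. Repeat:
> 1. Draw $\pi(s)$ uniformly from $\mathcal B_s$, independently for each $s$.
> 2. Let row $s$ of $P$ be the oracle output for $\rho_{s\pi(s)}$ at $v$. Set $u\gets(I-\gamma P)^{-1}r_\pi$.
> 3. If $\operatorname{res}(u)<\operatorname{res}(v)$, set $v\gets u$.
> 4. Set $v\gets T^Lv$ and then $\eta\gets H\operatorname{res}(v)$.
> 5. Delete from each $\mathcal B_s$ every action with $Q_{sa}(v)<v_s-2\eta$.
> 6. If $\eta=0$, return $v$ and the sets $\mathcal B_s$.

The operator $T$ always uses the full action sets $\mathcal A_s$. The analysis allows any larger integer in place of $L$, so no logarithm has to be computed exactly.

**Theorem 2.** *Algorithm 2 returns $v^\star$ and the sets of optimal actions. It takes at most $K+1+m-n$ rounds for every choice of active policies in step 1, and at most*
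$$2\big(K+1+n\log_2(m/n)\big)$$
*rounds in expectation. Each round uses $O(H\log(HB))$ Bellman updates and one $n\times n$ linear solve.*

We first isolate the effect of a single round.

**Lemma 4.** *Let $\varepsilon$ and $\varepsilon'$ be the values of $\operatorname{err}(v)$ at the start and end of a round that draws $\pi$. Then*
$$\varepsilon'\le\varepsilon,\qquad \varepsilon'\le\frac{\max\{\operatorname{gap}(\pi),\lfloor\varepsilon\rfloor_\star\}}{4HR}.\tag{6}$$
*Step 5 deletes no optimal action, and it deletes every active action whose gap exceeds $6H\varepsilon'$.*

*Proof.* Step 3 keeps the vector with the smaller residual. By (2), its error is at most $2H\min\{\varepsilon,\operatorname{err}(u)\}$. Lemma 3 gives $\operatorname{err}(u)\le3H\max\{\operatorname{gap}(\pi),\lfloor\varepsilon\rfloor_\star\}$. Step 4 multiplies the error by at most $\gamma^L\le1/(24H^3R)$. Together these prove (6).

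In step 5, inequality (2) gives $\varepsilon'\le\eta\le2H\varepsilon'$. The Lipschitz property of $\rho_{sa}$ gives
$$|v_s-Q_{sa}(v)-\operatorname{gap}(s,a)|\le2\varepsilon'.$$
If the gap is zero, then $v_s-Q_{sa}(v)\le2\eta$, and the action stays. If the gap exceeds $6H\varepsilon'$, then $v_s-Q_{sa}(v)>4H\varepsilon'\ge2\eta$, and the action is deleted. ∎

*Proof of Theorem 2.* The algorithm stops only when $\operatorname{res}(v)=0$, which means $v=v^\star$. The last execution of step 5 then deletes every remaining suboptimal action. By Lemma 4, all optimal actions are still active. This proves correctness, and the cost of a round follows from (4).

To count rounds, we divide them into three types.

*(i)* Suppose that $\lfloor\varepsilon\rfloor_\star\ge\operatorname{gap}(\pi)$ and $\lfloor\varepsilon\rfloor_\star>0$. Then (6) gives $\varepsilon'\le\lfloor\varepsilon\rfloor_\star/R$. The error never increases from one round to the next. Hence the scales $\lfloor\varepsilon\rfloor_\star$ of successive rounds of this type satisfy the hypothesis of Lemma 2, and there are at most $K$ such rounds.

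*(ii)* Suppose that $\operatorname{gap}(\pi)>\lfloor\varepsilon\rfloor_\star$. Since $R\ge2$, (6) gives $6H\varepsilon'<\operatorname{gap}(\pi)$. Every active action with gap at least $\operatorname{gap}(\pi)$ is deleted, including one used by $\pi$. There are at most $m-n$ such rounds.

*(iii)* Suppose that $\operatorname{gap}(\pi)=\lfloor\varepsilon\rfloor_\star=0$. Then $\varepsilon'=0$, and the algorithm stops.

This proves the worst-case bound.

For the expected bound, let $N=\prod_s|\mathcal B_s|$ be the number of active policies at the start of a round. Call the round *good* if at most $N/2$ of them have a gap strictly below $\operatorname{gap}(\pi)$. Since $\pi$ is uniform over the active policies, a round is good with probability at least $1/2$ given the past.

A good round of type (ii) at least halves $N$. Initially $N\le(m/n)^n$ by the AM–GM inequality, and $N\ge1$ always. So every execution has at most $K+1+n\log_2(m/n)$ good rounds. Finally,
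$$\mathbb E[\text{number of good rounds}]=\sum_{t\ge1}\mathbb P[\text{round }t\text{ occurs and is good}]\ge\tfrac12\,\mathbb E[\text{number of rounds}].\qquad∎$$

### 4.2 Solving Comonotonic MDPs and Computing Bisimulation Metrics

Our main application needs no assumption on the capacities.

**Corollary 1.** *An MDP with arbitrary comonotonic risk measures can be solved exactly with*
$$O\big(n\log(2m/n)\cdot(mnH\log 2H+n^3)\big)$$
*operations in expectation, or deterministically with $O\big(m\,(mnH\log 2H+n^3)\big)$ operations. For rational data and a fixed discount, both algorithms are strongly polynomial.*

*Proof.* By Lemma 1, Theorem 2 applies with $K=n-1$. A Bellman update sorts $v$ once and evaluates (1) for each state-action pair, which takes $O(mn)$ operations. Lemma 6 in Appendix B bounds the bit lengths. ∎

For the models in Table 1, running sums give all $n$ capacity values in (1) with $O(n)$ arithmetic operations and evaluations of $\psi$. The bounds therefore also hold when these models are given by their parameters.

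The rounding property extends beyond comonotonic risk measures. A *circuit* of a matrix $A$ is a nonzero vector of $\ker A$ with inclusion-minimal support. Appendix B proves the next result with a standard proximity argument, as in [7].

**Proposition 2.** *Let $\mathcal P=\{Mq\mid Aq=b,\ q\ge0\}$ be a nonempty subset of $\Delta_n$, where $M$ is a nonnegative matrix. Suppose that for every circuit $g$ of $A$, the vector $Mg$ is a multiple of an integer vector with $\ell_1$ norm at most $B$. Then the robust risk measure of $\mathcal P$ is $B$-rounding.*

Consider an ordinary MDP with $S$ states, $k$ actions per state, and transition distributions $p_{ia}$. Its *bisimulation metric* [11] is the unique solution of
$$v_{ij}=\max_a\Big\{(1-\gamma)|r_{ia}-r_{ja}|+\gamma\min_{q\in\Gamma(p_{ia},p_{ja})}q^\top v\Big\},$$
where $\Gamma$ denotes the set of couplings. This is a robust MDP on pairs of states [25]. Algorithms polynomial in the bit length are known [25, 29]. For Markov chains, Calo et al. [6] remark that Ye's argument can be adapted to give strong polynomiality. The next result covers MDPs.

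**Corollary 2.** *At a fixed discount, the bisimulation metric of a rational MDP can be computed exactly in strongly polynomial time. The expected number of rounds of Algorithm 2 is $O(S^2\log 2k)$.*

*Proof.* Up to scaling, the circuits of the transportation constraints are the alternating $\pm1$ vectors of cycles in $K_{S,S}$. Proposition 2 therefore applies with $M=I$ and $B=2S$. Use Theorem 2 with $n=S^2$ and $m=kS^2$. An optimal vertex of a transportation polytope can be found in strongly polynomial time [18]. Its entries are signed sums of the marginals, so their bit length is bounded independently of $v$, and Lemma 6 applies. ∎

The same proposition covers Wasserstein balls with integer costs, such as graph distances. The proof is in Appendix B.

**Corollary 3.** *If every ambiguity set is a Wasserstein ball with transport costs in $0{:}C$, where $C\ge1$, then Algorithm 1 takes $O(nH\log(2HC))$ iterations. The nominal distributions and radii are arbitrary.*

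## 5 Forcing Superpolynomially Many Iterations on General Polytopes

Zhong and Ye [28] reduce general linear programming to polyhedral robust MDPs at a fixed discount. That reduction leaves open whether policy iteration would be strongly polynomial if each minimization over an ambiguity set were free. We show that it would not be.

**Theorem 3.** *Let $\gamma\in(0,1)$, and let $D\ge2$ be an integer with $\gamma\ge(D+2)\,2^{-J}$, where $J=2^{D-1}$. There is an instance with $n=D^2+4$ states and an initial matrix $P^0$ for which Algorithm 1 has $v^t\ne v^\star$ for all $t<J-1$, under any tie-breaking rule. One state has an ambiguity set given by at most $3n$ rational linear constraints, and all other states are absorbing.*

The condition holds for all large $D$, so every fixed discount admits instances that need $2^{\Omega(\sqrt n)}$ iterations. The construction makes the adversary move along a piecewise linear version of the curve $\tau\mapsto\tau^{2^D}$, passing at most one breakpoint per iteration. We obtain this curve by squaring $D$ times, and we describe each squaring compactly with reflections [5, 15].

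Fix $z\in(0,1)$ and put $c_i=z^{2^i-1}$. For $\mu=(\mu_0,\dots,\mu_{D-1})$, define the linear functions
$$a_i=\sum_{j=0}^i\mu_j,\qquad b_i=\mu_0-\sum_{j=1}^ic_j\mu_j,\qquad \operatorname{in}(\mu)=\mu_0,\qquad \operatorname{out}(\mu)=b_{D-1}.$$
Let $\mathcal G(z)\subseteq\Delta_D$ be the set of vectors $\mu$ that satisfy
$$\mu_0\ge0,\qquad 0\le\mu_i\le b_{i-1}/c_i-a_{i-1}\quad(i\in1{:}(D-1)),\qquad a_{D-1}=1.\tag{7}$$

**Lemma 5.** *The image of $\mathcal G(z)$ under $(\operatorname{in},\operatorname{out})$ is the convex hull of the points $(z^k,z^{2k})$ for $k\in0{:}(J-1)$.*

*Proof.* Let $\mathcal C_i$ be the set of triples $(a_i,\mu_0,b_i)$ obtained when $\mu_0,\dots,\mu_i$ satisfy their inequalities in (7). It is a convex cone. We show by induction that it is generated by the vectors $w_k=(z^{-k},1,z^k)$ with $0\le k<2^i$. This holds for $i=0$.

For $i\ge1$ and $w=(a,\mu_0,b)$, define the linear maps
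$$\phi(w)=b/c_i-a,\qquad F(w)=w+\phi(w)\,(1,0,-c_i)=(b/c_i,\ \mu_0,\ c_ia).$$
Then $F(w_k)=w_{2^i-1-k}$. For $k<2^{i-1}$ we have $2^i-1-k>k$, so $\phi(w_k)>0$. By the induction hypothesis, $\phi\ge0$ on $\mathcal C_{i-1}$.

The constraint on $\mu_i$ now says that $\mathcal C_i$ is the union of the segments $[w,F(w)]$ over $w\in\mathcal C_{i-1}$. So $\mathcal C_i$ contains $\mathcal C_{i-1}$ and $F(\mathcal C_{i-1})$, and it lies in their convex hull. Being convex, it equals that hull. This completes the induction.

The constraint $a_{D-1}=1$ rescales each generator $w_k$ to $(1,z^k,z^{2k})$, which proves the lemma. ∎

*Proof of Theorem 3.* *Construction.* Let $z_j=2^{-2^{j-1}}$ for $j\in1{:}D$, so that $z_{j+1}=z_j^2$. The ambiguity set of state $1$ consists of all vectors
$$p=\frac1{D+2}\big(1-\tau,\ \tau,\ 1-\xi,\ \xi,\ \mu^1,\dots,\mu^D\big)$$
with $\mu^j\in\mathcal G(z_j)$ and
$$\operatorname{in}(\mu^1)=\tau,\qquad\operatorname{in}(\mu^{j+1})=\operatorname{out}(\mu^j)\quad(j<D),\qquad\operatorname{out}(\mu^D)=\xi.$$
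Here $\operatorname{out}(\mu^j)$ uses the parameter $z_j$. By Lemma 5, $\tau$ and $\xi$ lie in $[0,1]$, so $p\in\Delta_n$. The set is described by $D(2D-1)$ inequalities and $2D+3$ equations, which is at most $3n$ constraints.

All other states are absorbing. State $4$ has reward $1-\gamma$, and hence value $1$. All remaining rewards are $0$.

*The feasible pairs.* For $k\in0{:}(J-1)$, let $\tau_k=2^{-k}$ and $\xi_k=\tau_k^{2^D}=4^{-Jk}$. By Lemma 5, the smallest output of block $j$ for a given input is an increasing piecewise linear function $h_j$ of that input. It maps each interval $[z_j^{k+1},z_j^k]$ affinely onto $[z_j^{2k+2},z_j^{2k}]$.

Hence $h=h_D\circ\dots\circ h_1$ is the piecewise linear interpolant of the points $(\tau_k,\xi_k)$. Every feasible pair has $\tau\in[\tau_{J-1},1]$ and $\xi\ge h(\tau)$. Conversely, $(\tau,h(\tau))$ is feasible for every $\tau$ in that interval.

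*Values.* Put $\theta=\gamma/(D+2)$, so that $2^{-J}\le\theta<1/2$. Under the pair $(\tau,\xi)$, the value $V$ of state $1$ solves $V=\theta((1-\tau)V+\xi)$. Therefore
$$\theta\xi\le V(\tau,\xi)\le2\theta\xi.\tag{8}$$

*Slow progress.* Start from $\tau=\xi=1$. We claim that the pair at iteration $t$ has $\tau\ge\tau_t$ for every $t\le J-2$. This holds for $t=0$. Suppose that it holds for some $t\le J-3$. Then $\xi\ge\xi_t$, and (8) gives $v^t_1\ge\theta\xi_t$.

The next pair minimizes $(1-\tau)v^t_1+\xi$, so its first coordinate minimizes $h(\tau)-\tau v^t_1$. Each linear piece of $h$ to the left of $\tau_{t+1}$ has width greater than $2^{-J}$ and rises by less than $\xi_{t+1}$. Its slope is therefore less than
$$2^J\xi_{t+1}=2^{-J}\xi_t\le\theta\xi_t\le v^t_1.$$
So $h(\tau)-\tau v^t_1$ is strictly decreasing on $[\tau_{J-1},\tau_{t+1}]$, and every minimizer has $\tau\ge\tau_{t+1}$. This proves the claim.

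For every $t\le J-2$, the claim and (8) give
$$v^t_1\ \ge\ \theta\xi_{J-2}\ >\ 2\theta\xi_{J-1}\ \ge\ V(\tau_{J-1},\xi_{J-1})\ \ge\ v^\star_1.\qquad∎$$

*Remark 2.* The coefficients in this construction have up to $O(J^2)$ bits. The theorem rules out a strongly polynomial iteration bound for Algorithm 1. It is consistent with bounds that are polynomial in the bit length, and it makes no claim about other algorithms.

## 6 Conclusion

At a fixed discount factor, MDPs with arbitrary comonotonic risk measures can be solved exactly in strongly polynomial time. In the coherent case, policy iteration evaluates a policy in $\Theta(n)$ iterations in the worst case. A short linear description of the ambiguity set gives no such guarantee, since $O(n)$ constraints can force $2^{\Omega(\sqrt n)}$ iterations. Our upper bounds grow nearly linearly with $1/(1-\gamma)$, and we have not determined whether this dependence is necessary. We also leave open whether the lower bound can be raised to $2^{\Omega(n)}$.

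## References

1. P. Agrawal, G. Doko, M. Burwell, and M. Petrik. Computing monetary risk measures in linear time. arXiv:2607.05078, 2026.
2. X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig. Log-barrier interior point methods are not strongly polynomial. *SIAM Journal on Applied Algebra and Geometry*, 2018.
3. A. Asadi, K. Chatterjee, E. Goharshady, M. Karrabi, A. Montaseri, and C. Pagano. Strongly polynomial time complexity of policy iteration for $L_\infty$ robust MDPs. arXiv:2601.23229, 2026.
4. A. Asadi, K. Chatterjee, A. Montaseri, and A. Shafiee. On the complexity of discounted robust MDPs with $L_p$ uncertainty sets. arXiv:2605.07459, 2026.
5. A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. *Mathematics of Operations Research*, 2001.
6. S. Calo, A. Jonsson, G. Neu, L. Schwartz, and J. Segovia-Aguas. Bisimulation metrics are optimal transport distances, and can be computed efficiently. arXiv:2406.04056, 2024.
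7. W. Cook, A. M. H. Gerards, A. Schrijver, and É. Tardos. Sensitivity theorems in integer linear programming. *Mathematical Programming*, 1986.
8. J. Edmonds. Systems of distinct representatives and linear algebra. *Journal of Research of the National Bureau of Standards B*, 1967.
9. J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, 1970.
10. E. A. Feinberg and J. Huang. The value iteration algorithm is not strongly polynomial for discounted dynamic programming. *Operations Research Letters*, 2014.
11. N. Ferns, P. Panangaden, and D. Precup. Metrics for finite Markov decision processes. *UAI*, 2004.
12. A. Graur, A. Sidford, and T.-W. Tu. Randomization for faster exact optimization of discounted Markov decision processes. arXiv:2606.05110, 2026.
13. T. D. Hansen, P. B. Miltersen, and U. Zwick. Strategy iteration is strongly polynomial for 2-player turn-based stochastic games with a constant discount factor. *Journal of the ACM*, 2013.
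14. G. Iyengar. Robust dynamic programming. *Mathematics of Operations Research*, 2005.
15. V. Kaibel and K. Pashkovich. Constructing extended formulations from reflection relations. *IPCO*, 2011.
16. J. MacQueen. A test for suboptimal actions in Markovian decision problems. *Operations Research*, 1967.
17. A. Nilim and L. El Ghaoui. Robust control of Markov decision processes with uncertain transition matrices. *Operations Research*, 2005.
18. J. B. Orlin. A faster strongly polynomial minimum cost flow algorithm. *Operations Research*, 1993.
19. T. Radzik. Fractional combinatorial optimization. In *Handbook of Combinatorial Optimization*, 1998.
20. R. T. Rockafellar. The elementary vectors of a subspace of $R^N$. In *Combinatorial Mathematics and Its Applications*, 1969.
21. T. Rothvoß. Some 0/1 polytopes need exponential size extended formulations. *Mathematical Programming*, 2013.
22. A. Ruszczyński. Risk-averse dynamic programming for Markov decision processes. *Mathematical Programming*, 2010.
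23. B. Scherrer. Improved and generalized upper bounds on the complexity of policy iteration. *Mathematics of Operations Research*, 2016.
24. D. Schmeidler. Integral representation without additivity. *Proceedings of the American Mathematical Society*, 1986.
25. M. Suilen and G. A. Pérez. On the complexity of robust Markov decision processes and bisimulation metrics. arXiv:2604.26748, 2026.
26. S. A. Vavasis and Y. Ye. A primal-dual interior point method whose running time depends only on the constraint matrix. *Mathematical Programming*, 1996.
27. Y. Ye. The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate. *Mathematics of Operations Research*, 2011.
28. H. Zhong and Y. Ye. Linear programming representations and strongly polynomial algorithms for robust Markov decision processes. arXiv:2610.02131, 2026.
29. The complete computational complexity of discounted robust Markov decision processes. arXiv:2612.22698, 2026.

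## A Supplemental Results for Section 3

*Proof of Lemma 2 for $B>2$.* Suppose that $k\ge2n$, and keep the first $2n$ terms. For each $j$, choose an integer vector $d^j$ as in Definition 1 with
$$y_j:=(d^j)^\top x=\lambda_j\|d^j\|_1>0.$$
We have $2\le\|d^j\|_1\le B$. With $E=12B$ and $R=6B^2$, it follows that
$$y_{j+1}\le B\lambda_j/R\le By_j/(2R)=y_j/E.$$

The $E^{2n}$ sums $\sum_jc_jy_j$ with $c_j\in0{:}(E-1)$ are distinct. Indeed, if two coefficient vectors first differ at index $j$, that index contributes at least $y_j$ to the difference. The finitely many later indices contribute strictly less than $(E-1)y_j\sum_{i\ge1}E^{-i}=y_j$.

The integer vectors $\sum_jc_jd^j$ are therefore distinct as well. Each has $\ell_1$ norm at most $W=2n(E-1)B$. The number of integer vectors with this property is at most
$$2^n\binom{W+n}{n}\le\left(\frac{2e(W+n)}n\right)^n\le(4eEB)^n.$$
Hence $E\le4eB<11B$, which contradicts $E=12B$. ∎

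## B Supplemental Results for Section 4

**Lemma 6.** *Suppose that $\gamma$, the rewards, and the entries of all oracle outputs are rationals of bit length at most $\beta$. Then all numbers in Algorithm 2 have bit length polynomial in $n$, $m$, $L$, and $\beta$.*

*Proof.* The coefficients of the system in step 2 have bit length $O(\beta)$, whatever the current $v$ is. Gaussian elimination solves it with numbers of polynomial length [8].

Every vector $v$ arises from $0$ or from some $u$ by at most $L(K+1+m-n)$ applications of $T$. Each application has the form $v\mapsto r'+\gamma P'v$, where $r'$ consists of rewards and the rows of $P'$ are oracle outputs. It multiplies a common denominator of $v$ by an integer of bit length $O(n^2\beta)$. The numerators are controlled because $\|v\|\le H\max_{s,a}|r_{sa}|$ throughout. The residuals and action values require one more such application. ∎

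*Proof of Proposition 2.* We use conformal decomposition [20]: every $w\in\ker A$ is a finite sum of circuits $g^i$ such that each nonzero entry of $g^i$ has the same sign as the corresponding entry of $w$. In particular, $\sum_i|g^i|=|w|$ entrywise.

Let $p=Mq$ be a minimizer at $y$, and let $p'=Mq'$ be a minimizer at $x$. Decompose $q-q'=\sum_ig^i$ conformally, and put $d^i=Mg^i$. The vectors $q'+g^i$ and $q-g^i$ lie entrywise between $q$ and $q'$, so both are feasible. Feasibility gives $\mathbf 1^\top d^i=0$. The optimality of $p'$ and $p$ gives $(d^i)^\top x\ge0\ge(d^i)^\top y$. For $d^i\neq0$, we therefore have
$$0\le\frac{(d^i)^\top x}{\|d^i\|_1}\le\frac{(d^i)^\top(x-y)}{\|d^i\|_1}\le\|x-y\|.$$
The first ratio belongs to $\Lambda_B(x)$, so it is at most $\lfloor\|x-y\|\rfloor_x$. Since $M\ge0$,
$$\sum_i\|d^i\|_1\le\mathbf 1^\top M|q-q'|\le\mathbf 1^\top(p+p')=2.$$
Combining these bounds gives
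$$0\le p^\top x-\rho(x)=\sum_i(d^i)^\top x\le2\big\lfloor\|x-y\|\big\rfloor_x.\qquad∎$$

*Proof of Corollary 3.* A Wasserstein ball consists of the column sums of the matrices $q\ge0$ that have row sums $\bar p$ and satisfy $c^\top q+\zeta=\kappa$ for some slack $\zeta\ge0$. Here $c$ is the cost matrix, viewed as a vector, and $\kappa$ is the budget. We verify Proposition 2 with $B=4C$, where $M$ takes column sums and ignores the slack.

Let $g$ be a circuit. Its $q$-part is nonzero, since otherwise the budget equation would force $g=0$. Let $\mathcal W$ be the space of matrices with zero row sums that are supported within the support of this $q$-part. It has a basis of *transfers*, that is, matrices whose only nonzero entries are one $+1$ and one $-1$ in the same row.

If $w\in\mathcal W$ and $c^\top w=0$, then $(w,0)$ is a kernel vector supported within the support of $g$. It is therefore a multiple of $g$. So these $w$ span at most a line, and $\dim\mathcal W\le2$.

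If $\dim\mathcal W=1$, the $q$-part of $g$ is a multiple of one transfer. If $\dim\mathcal W=2$ with basis transfers $w$ and $w'$, the $q$-part is a multiple of the nonzero matrix $(c^\top w')w-(c^\top w)w'$. In both cases, $Mg$ is a multiple of an integer vector with $\ell_1$ norm at most $4C$. Theorem 1 now gives the result. ∎
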